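# Task competition in the representations of finite Bayesian neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite Bayesian neural networks adapt their hidden layer kernels to their targets. In linear networks, the known leading finite-width correction is additive: every task contributes a positive semidefinite term, so learning one task weakens no other feature. Here, we ask when this is true. For networks with one hidden layer and normalized inputs, we prove that it holds at order $1/n$ if and only if the activation is a multiple of a Hermite polynomial. Every other activation suppresses some feature at no less than two thirds of the largest possible rate, and this constant is sharp. The Hermite exceptions fail at order $1/n^2$. For deep linear networks at zero temperature, we prove sign and size bounds that are not asymptotic in the width. Orthogonal tasks always compete in the first layer, can cooperate in every later layer, and interact no more strongly than a change of one neuron per task in each layer.

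## 1 Introduction

An infinitely wide Bayesian neural network (BNN) has hidden layer kernels that do not depend on its targets. At finite width they do. Zavatone-Veth, Canatar, Ruben and Pehlevan [1] derived the general form of the leading correction, and showed that the targets enter it linearly through their Gram matrix. For deep linear networks, their formula has a further property: increasing the target Gram matrix in the positive semidefinite order increases every average kernel in the same order. Other solvable limits of linear networks suggest the same picture [2, 3].

This picture leaves no room for interference, although all tasks share the same neurons. We ask whether it is correct: *can learning a task make a BNN represent something else less strongly?* To our knowledge, the order properties of the map from targets to kernels have not been studied. We make the following contributions:

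- We classify the activations for which a network with one hidden layer is monotone at leading order, and prove a sharp gap between them and all others (Theorem 1).
- We show that these exceptions fail at the next order. Thus no nonconstant activation gives a monotone network at large finite width (Theorem 2).
- We bound the kernels of deep linear networks with several outputs between explicit single-output quantities, uniformly in the data (Theorem 3). These bounds fix the sign of the interaction in the first layer, and we show that its sign can reverse in later layers (Proposition 4).

## 2 Preliminaries

Greek subscripts index the $p$ training examples. We write $A\succeq B$ if $A-B$ is positive semidefinite, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The probabilists' Hermite polynomials are $\mathrm{He}_0=1$, $\mathrm{He}_1(h)=h$, $\mathrm{He}_2(h)=h^2-1$, and so on.

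### 2.1 Networks and posteriors

We consider fully-connected networks without biases, with $L=d-1$ hidden layers of widths $n_1,\dots,n_L$ and a linear readout to $m$ outputs. All weights have standard Gaussian priors, and each layer is scaled by the inverse square root of its fan-in. The activation $\phi$ is measurable and of at most polynomial growth. Other prior variances can be absorbed into $\phi$, the targets and the temperature.

The input Gram matrix is $G_{\mu\nu}=\mathbf x_\mu\cdot\mathbf x_\nu/n_0$. We call the inputs *normalized* if $G_{\mu\mu}=1$ for all $\mu$. The targets form a matrix $Y\in\mathbb R^{p\times m}$, whose columns we call *tasks*. The kernel $K^{(\ell)}$ is the Gram matrix of the postactivations of layer $\ell$, divided by $n_\ell$. Its infinite-width limit is $K^{(\ell)}_\infty$.

The likelihood is Gaussian with variance $\tau=1/\beta$. After integrating out the readout [1, Appendix B], the posterior mean of a hidden layer observable $O$ is

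$$
\langle O\rangle_Y=\frac{\mathbb E[O\,\mathcal L_Y(K^{(L)})]}{\mathbb E\,\mathcal L_Y(K^{(L)})},\qquad
\mathcal L_Y(K)=\det(K+\tau I)^{-m/2}\,e^{-\frac12\operatorname{tr}Y^\top(K+\tau I)^{-1}Y}. \tag{1}
$$

Here $\mathbb E$ is the prior expectation. We put $\Gamma=K^{(L)}_\infty+\tau I$.

### 2.2 Monotonicity and suppression

For $v\in\mathbb R^p$, the number $v^\top K^{(\ell)}v$ is the mean squared overlap between $v$ and the responses of the neurons in layer $\ell$. It measures how strongly that layer represents the pattern $v$. We call the layer *monotone* on given inputs if

$$
YY^\top\succeq Y'Y'^\top\quad\Longrightarrow\quad\langle K^{(\ell)}\rangle_Y\succeq\langle K^{(\ell)}\rangle_{Y'} .
$$

Let $y$ be a column of $Y$, and let $Y'$ be obtained by setting that column to zero. The *response* to $y$ is $\Delta_y^{(\ell)}=\langle K^{(\ell)}\rangle_Y-\langle K^{(\ell)}\rangle_{Y'}$. We say that $y$ *suppresses* $v$ if $v^\top\Delta^{(\ell)}_yv<0$. This cannot happen in a monotone layer.

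For a deep linear network, the formula of [1] gives $v^\top\Delta_y^{(\ell)}v=\big(\sum_{k\le\ell}n_k^{-1}\big)(v^\top G\Gamma^{-1}y)^2$ at leading order. No suppression is visible at that order.

## 3 Competition in nonlinear networks

Unless stated otherwise, this section concerns one hidden layer of width $n$, at fixed $\tau>0$ and fixed data. We drop the layer index. Let $h\sim\mathcal N(0,G)$ and $X_v=\sum_\mu v_\mu\phi(h_\mu)$. The expansion of [1] takes the following form.

**Lemma 1.** *With $u=\Gamma^{-1}y$,*

$$
v^\top\Delta_yv=\frac1{2n}\operatorname{cov}(X_v^2,X_u^2)+\mathcal O(n^{-3/2}). \tag{2}
$$

### 3.1 A gap theorem at leading order

The covariance in (2) is at least $-\mathbb EX_v^2\,\mathbb EX_u^2$, which sets the largest possible rate of suppression. We define the *competition coefficient*

$$
\kappa(\phi)=\sup\ \frac{-\operatorname{cov}(X_v^2,X_u^2)}{\mathbb EX_v^2\;\mathbb EX_u^2}.
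$$

The supremum runs over all finite normalized datasets, in any input dimension, and all $u,v$ for which the denominator is nonzero. Orthogonal inputs show that $\kappa\ge0$, so $\kappa\in[0,1]$.

The leading correction is linear in $YY^\top$, and every $u$ arises from the task $y=\Gamma u$. Hence the network is monotone at leading order on all normalized datasets if and only if $\kappa(\phi)=0$.

**Theorem 1.** *Suppose $\phi$ is not almost everywhere zero.*

1. *If $\phi$ is almost everywhere a multiple of a single Hermite polynomial, then $\kappa(\phi)=0$.*
2. *Otherwise, $\kappa(\phi)\ge2/3$.*
3. *Both ends of $[2/3,1]$ are attained: $\kappa=2/3$ for $\phi(h)=a+bh$ with $ab\ne0$, and $\kappa=1$ for ReLU.*

We prove Lemma 1 and Theorem 1 in Appendix B. The proof avoids the four-point Gaussian integral identified in [1] as the obstacle to treating nonlinear networks. It uses only the set of nonzero Hermite coefficients of $\phi$.

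The gap means that no activation is approximately monotone on all datasets. An arbitrarily small nonlinear perturbation of the identity already has $\kappa\ge2/3$, though the datasets that show this may be large.

If inputs of every norm are allowed, then each $\phi(\rho\,\cdot)$ with $\rho>0$ must be a multiple of a Hermite polynomial. Only linear and constant activations then remain.

### 3.2 Examples with two inputs

For common activations, two training examples suffice.

*Error function.* Take $\phi(h)=\operatorname{erf}(h/\sqrt2)$, so that $\phi(h)$ is uniform on $[-1,1]$. For two orthogonal normalized inputs, $u=(1,1)$ and $v=(1,-1)$, the covariance is $2\mathbb E\phi^4-6(\mathbb E\phi^2)^2$. Learning to group the inputs therefore suppresses their contrast, at $3/5$ of the largest possible rate.

*A task that suppresses itself.* Take ReLU, inputs $\mathbf x$ and $-\varepsilon\mathbf x$ with $\mathbf x$ normalized, and $v=y=(1,-1)$. For a standard Gaussian $g$, the variables $\phi(g)^2$ and $\phi(-g)^2$ have variance $5/4$ and covariance $-1/4$. As $\tau\downarrow0$, we have $u\to(2,-2/\varepsilon^2)$ and

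$$
\operatorname{cov}(X_y^2,X_u^2)\to10-\varepsilon^2-\varepsilon^{-2}.
$$

For $\varepsilon=1/4$, small $\tau$ and large $n$, learning $y$ lowers the overlap $y^\top\langle K\rangle y$.

*Deep ReLU networks.* Take any fixed depth, proportionally large widths, normalized inputs $\pm\mathbf x$, and $y=\Gamma e_2$. The first layer again attains the extreme rate (Appendix B.3):

$$
[\Delta_y^{(1)}]_{11}=-\frac{1}{2n_1}[K^{(1)}_\infty]_{11}[K^{(L)}_\infty]_{22}+o(n_1^{-1}). \tag{3}
$$

### 3.3 The exceptions fail at second order

**Theorem 2.** *Suppose $\mathbb E\phi(g)=0$ and $\mathbb E\phi(g)^2=1$ for $g\sim\mathcal N(0,1)$. Take two orthogonal normalized inputs, let $y=\sqrt s\,e_2$, and let all other tasks be zero. Then*

$$
[\Delta_y]_{11}=-\frac{s\,\tau\operatorname{var}[\phi(g)^2]}{2(1+\tau)^4\,n^2}+\mathcal O(n^{-5/2}). \tag{4}
$$

The proof is in Appendix C. After rescaling, the theorem applies to every $\mathrm{He}_k$ with $k\ge1$. Combining it with Theorem 1 gives the following conclusion. For every activation that is not almost everywhere constant, and every positive temperature, there is a dataset on which the network is not monotone at any sufficiently large width.

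## 4 Competition in deep linear networks

The coefficient in (4) vanishes as $\tau\downarrow0$. Linear networks at zero temperature are therefore the remaining natural candidate for monotonicity. We treat them without any expansion.

In this section $\phi(h)=h$, $G$ is invertible, and $n_k\ge p+m+1$ for all hidden layers. The posterior is the prior conditioned on exact interpolation. Rotating the outputs does not change the kernels, so we may assume that the tasks are orthogonal in the sense that

$$
Y^\top G^{-1}Y=\operatorname{diag}(\omega_1,\dots,\omega_m).
$$

We define the rescaled task strengths and the effective widths

$$
s_i=n_1\cdots n_L\,\omega_i,\qquad \nu_k=n_k-p-m+1 .
$$

### 4.1 Bounds at finite width

Let $B_\ell=W^{(d)}\cdots W^{(\ell+1)}$ and $P_\ell=(B_\ell B_\ell^\top)^{-1}$. We call $a_i^{(\ell)}=\langle[P_\ell]_{ii}\rangle$ the *gain* of task $i$ in layer $\ell$. The gains determine all average kernels through the exact recursion (Appendix D.1)

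$$
\langle K^{(\ell)}\rangle=\Big(1-\frac m{n_\ell}\Big)\langle K^{(\ell-1)}\rangle+n_{\ell+1}\cdots n_L\sum_{i:\,\omega_i>0}a_i^{(\ell)}\,y_iy_i^\top,\qquad K^{(0)}=G. \tag{5}
$$

The pattern $v_1=G^{-1}y_1$ is orthogonal to every task except the first. The other tasks can therefore affect $v_1^\top\langle K^{(\ell)}\rangle v_1$ only by changing the gains of task 1.

For independent $g_k\sim\chi^2_{\nu_k}$ and $s>0$, define

$$
\mathcal A_\ell(\nu;s)=\frac{\mathbb E\big[(g_\ell\cdots g_L)^{-1}e^{-s/(2g_1\cdots g_L)}\big]}{\mathbb E\big[e^{-s/(2g_1\cdots g_L)}\big]}. \tag{6}
$$

This is the gain of a single-output network with widths $\nu_k+p$ and rescaled strength $s$. Let $\mathbf 1_{\ge\ell}$ and $\mathbf 1_{<\ell}$ be the indicator vectors of the corresponding sets of hidden layers.

**Theorem 3.** *Let $\omega_1>0$, and let $r$ be the number of other nonzero tasks. If $r=0$, then $a_1^{(\ell)}=\mathcal A_\ell(\nu;s_1)$. If $r\ge1$, then for every $1\le\ell\le L$,*

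$$
\mathcal A_\ell(\nu+r\mathbf 1_{\ge\ell};s_1)\;<\;a_1^{(\ell)}\;<\;\mathcal A_\ell(\nu+r\mathbf 1_{<\ell};s_1). \tag{7}
$$

*If moreover $\nu_k>4$ for all $k$, then*

$$
\left|\log\frac{a_1^{(\ell)}}{\mathcal A_\ell(\nu;s_1)}\right|\le r\sum_{k=1}^L\frac1{\nu_k-4}. \tag{8}
$$

We prove this in Appendix D. For $\ell=1$, the upper bound in (7) is the gain with all other tasks set to zero. Thus *any* nonzero orthogonal tasks strictly suppress $v_1$ in the first layer. When $p,m\ge2$, that layer is not monotone at any of the widths or depths considered here.

The theorem also limits the interaction. However strong the other tasks are, their effect is bounded by a shift of $r$ neurons per layer. By (8), the gains decouple into single-output gains whenever

$$
m\sum_k(n_k-p-m-3)^{-1}\to0
$$

with all denominators positive. This holds uniformly in the inputs and targets, and allows $p$ to be proportional to the width.

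### 4.2 Two tasks

**Proposition 4.** *Let $m=2$ and $\omega_1>0$.*

1. *If all hidden widths equal $n\to\infty$, with $p,d,\omega_1,\omega_2$ fixed, then*
$$
\frac{a_1^{(\ell)}(\omega_1,\omega_2)}{a_1^{(\ell)}(\omega_1,0)}=1-\frac{(d-\ell)(d-\ell+1)\,\omega_2}{2n^2}+\mathcal O(n^{-5/2}).
$$
2. *At fixed widths, $a_1^{(1)}$ tends to the lower bound in (7) as $\omega_2\to\infty$.*
3. *At fixed widths and for $2\le\ell\le L$, the quantity $v_1^\top\langle K^{(\ell)}\rangle v_1$ has a positive right derivative in $\omega_2$ at $\omega_2=0$, provided $\omega_1$ is large enough.*

The proof is in Appendix E. The gains enter (5) at order $1/n$, so part 1 shows that orthogonal tasks compete in every layer of a wide network at order $1/n^3$. Part 2 shows that the first-layer bounds are sharp. Part 3 shows that only the first layer has a fixed sign: in every later layer, a weak task can reinforce a strong one.

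## 5 Related work

Our starting point is the expansion in [1]. Lemma 1 is its single-hidden-layer case, and we include a proof only for completeness. That work evaluates the correction for linear networks and for diagonal input Gram matrices. It does not consider its order properties. Subsequent theories give self-consistency equations for nonlinear kernels [4, 5]. Exact formulas for the four-point coefficients with several inputs remain unavailable in recent work on ReLU networks [6].

For linear networks with many outputs, Aitchison [2] obtained weighted geometric means of the input and target Gram matrices, which are monotone in the targets. Li and Sompolinsky [3] found, in the proportional limit, a kernel with the structure of (5) and a separate equation for each task. Theorem 3 shows that the exact posterior is neither monotone nor decoupled, and bounds the error made by decoupling it.

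Exact results for linear networks include the scale-mixture description of [7] and the single-output solution of Hanin and Zlokapa [8] in terms of Meijer $G$-functions. Bassetti et al. [9] represented multi-output networks by products of triangular matrices, and the limit of this representation at proportional depth is given in [10]. We use their representation. The new step is to integrate out one row of each triangular factor and apply monotonicity inequalities to the result.

Part 1 of Theorem 1 is a direct application of an inequality of Rosiński and Samorodnitsky [11]; see also [12]. Our contribution there is the converse and its sharp constant. The positive correlation between diagonal entries of an inverse Wishart matrix is classical [13]. It corresponds to the first-layer sign in Theorem 3 for one hidden layer and infinitesimal tasks.

## 6 Conclusions

We have shown that tasks compete for the hidden representation of a finite BNN. With one hidden layer, competition appears at order $1/n$ unless the activation is a Hermite polynomial, and at order $1/n^2$ in that case. In linear networks at zero temperature, orthogonal tasks first interact at order $1/n^3$. The additive picture given by the leading linear correction is therefore special to that order and to a small family of activations.

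*Limitations.* Our classification covers one hidden layer; for deep nonlinear networks we have proved only (3). Theorem 3 assumes zero temperature and invertible $G$. It compares other tasks with their absence, and does not show that the first-layer gain decreases in each $\omega_j$ separately. Our results concern average kernels, and we make no claim about generalization error.

---

# Supplemental Information

## A Preliminary technical results

**A.1 Wiener chaos.** If $F$ and $F'$ belong to the same Wiener chaos, then $\operatorname{cov}(F^2,F'^2)\ge0$ [11, 12].

Write $\phi=\sum_kc_k\mathrm{He}_k$, so that $|c_k|\le\|\phi\|_2/\sqrt{k!}$. For independent standard Gaussians $g,g'$ and $|t|\le1$, Mehler's formula states that

$$
\mathbb E\big[\phi(tg+\sqrt{1-t^2}\,g')\,\big|\,g\big]=\sum_kc_kt^k\mathrm{He}_k(g).
$$

Hypercontractivity gives $\|\mathrm{He}_k(g)\|_4\le3^{k/2}\sqrt{k!}$. The series therefore converges in $L^4$ for $|t|<3^{-1/2}$ [14].

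**A.2 Efron's theorem** [15]. Let $z_1,\dots,z_k$ be independent with log-concave densities. If $w$ is bounded and nondecreasing in each coordinate, then $\mathbb E[w(z)\mid\sum_jz_j=t]$ is nondecreasing in $t$.

By Strassen's theorem, the conditional laws at $t<t'$ can then be coupled so that $z\le z'$ coordinatewise. Since $z\ne z'$, strict monotonicity of $w$ gives strict monotonicity of its conditional mean. The logarithm of a $\chi^2_\nu$ variable has a log-concave density for every $\nu>0$.

**A.3 Brascamp–Lieb inequality** [16]. Under a probability density proportional to $e^{-V}$ with $\nabla^2V\succ0$, we have $\operatorname{var}(b\cdot z)\le\mathbb E[b^\top(\nabla^2V)^{-1}b]$.

**A.4 Bartlett decomposition** [17]. An $m\times m$ Wishart matrix with $N\ge m$ degrees of freedom and identity scale has the law of $RR^\top$, where $R$ is upper triangular with independent entries. These satisfy $R_{ii}^2\sim\chi^2_{N-m+i}$, and $R_{ij}\sim\mathcal N(0,1)$ for $i<j$.

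## B The leading-order response

### B.1 Proof of Lemma 1

The matrix $\delta=K-K_\infty$ is an average of $n$ independent centered matrices with finite moments. Thus $\mathbb E\|\delta\|^k=\mathcal O(n^{-k/2})$.

For $\tau>0$, the function $\mathcal L_Y$ has bounded derivatives of order at most two on the positive semidefinite cone. Its logarithmic gradient at $K_\infty$ is $\Phi/2$, where $\Phi=\Gamma^{-1}YY^\top\Gamma^{-1}-m\Gamma^{-1}$. Taylor expansion of the numerator and denominator of (1) gives

$$
\langle K\rangle_Y=K_\infty+\tfrac12\mathbb E[\delta\operatorname{tr}(\Phi\delta)]+\mathcal O(n^{-3/2}).
$$

Setting the column $y$ to zero subtracts $uu^\top$ from $\Phi$. Finally, $\mathbb E[(v^\top\delta v)(u^\top\delta u)]=n^{-1}\operatorname{cov}(X_v^2,X_u^2)$. ∎

### B.2 Proof of Theorem 1

**Part 1.** If $\phi=c\,\mathrm{He}_k$ and the inputs are normalized, then every $X_v$ lies in the $k$-th chaos. The claim follows from A.1.

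**Part 2.** Let $g_1,g_2,\dots$ be independent standard Gaussians. For a finitely supported unit vector $x$, write $g_x=\sum_ix_ig_i$. Let $\mathcal V$ be the closure in $L^4$ of the span of all $\phi(g_x)$.

Any two elements of this span are of the form $X_u,X_v$ for one finite normalized dataset. The ratio defining $\kappa$ is continuous on pairs of nonzero elements of $L^4$. It therefore suffices to find a suitable pair in $\mathcal V$.

We claim that if $c_k\ne0$, then $\mathcal V$ contains every product of $k$ distinct coordinates $g_i$. Fix $x$, and choose $N$ coordinates outside its support. The average

$$
\frac1N\sum_{i}\phi\big(tg_x+\sqrt{1-t^2}\,g_i\big)
$$

over these coordinates belongs to $\mathcal V$. Its summands are independent and identically distributed given $g_x$. As $N\to\infty$, it therefore converges in $L^4$ to $\sum_jc_jt^j\mathrm{He}_j(g_x)$.

By A.1, this limit is an $L^4$-valued analytic function of $t$ near zero. Its Taylor coefficients are limits of finite differences, so they lie in $\mathcal V$. Hence $\mathrm{He}_k(g_x)\in\mathcal V$ for every $x$. For $k=0$ this is the claim. For $k\ge1$, the claim follows from the polarization identity

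$$
g_1\cdots g_k=\frac{k^{k/2}}{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\,\mathrm{He}_k\Big(\frac{\epsilon_1g_1+\dots+\epsilon_kg_k}{\sqrt k}\Big).
$$

Now suppose that $c_j\neq0$ and $c_k\ne0$, with $j<k$. Using disjoint sets of coordinates, let $P$ and $P'$ each be a product of $j$ coordinates, and let $Z_1,\dots,Z_N$ each be a product of $k-j$ coordinates. Empty products equal one. Put $Z=N^{-1/2}\sum_iZ_i$ and

$$
F=P(\sqrt2+Z),\qquad F'=P'(\sqrt2-Z).
$$

Both variables lie in $\mathcal V$ by the claim. By independence, $\mathbb EF^2=\mathbb EF'^2=3$, while

$$
\mathbb E[F^2F'^2]=\mathbb E(2-Z^2)^2=\mathbb EZ^4=3+\frac{3^{k-j}-3}{N}.
$$

Letting $N\to\infty$ gives $\kappa\ge1-3/9=2/3$.

**Part 3.** For affine $\phi$, write $X_u=\alpha+\xi$ and $X_v=\alpha'+\xi'$, with $\xi,\xi'$ centered and jointly Gaussian. Normalize both second moments to one, and let $c=\mathbb E\xi\xi'$. Cauchy–Schwarz gives $|\alpha\alpha'|+|c|\le1$. By Isserlis' theorem,

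$$
\operatorname{cov}(X_u^2,X_v^2)=4\alpha\alpha'c+2c^2\ge6c^2-4|c|\ge-\tfrac23 .
$$

Together with part 2, this gives $\kappa=2/3$. For ReLU and inputs $\pm\mathbf x$, we have $X_{e_1}X_{e_2}=0$, so $\kappa=1$. ∎

### B.3 Proof of (3)

No first-layer neuron is active on both inputs, so $D=K^{(1)}$ is diagonal. It has mean $I/2$, and $\operatorname{cov}(D_{11},D_{22})=-1/(4n_1)$.

By positive homogeneity, $(D,K^{(L)})$ has the law of $(D,D^{1/2}CD^{1/2})$. Here $C$ is independent of $D$, and is the kernel of the remaining layers on two orthogonal normalized inputs. It has bounded moments and converges in probability to a constant matrix $C_\infty$. In particular, $K^{(L)}_\infty=C_\infty/2$.

The function $D\mapsto\mathbb E_C\mathcal L_Y(D^{1/2}CD^{1/2})$ is bounded. Near $I/2$, its second derivatives are bounded uniformly in the widths. Its value and gradient at $I/2$ converge to those obtained with $C=C_\infty$. The probability that $D$ leaves a fixed neighborhood of $I/2$ decays faster than any power of $n_1$.

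The expansion in B.1 therefore applies with error $o(n_1^{-1})$. Since $u=e_2$, it gives

$$
[\Delta^{(1)}_y]_{11}=\tfrac12[C_\infty]_{22}\operatorname{cov}(D_{11},D_{22})+o(n_1^{-1}),
$$

which is (3). ∎

## C Proof of Theorem 2

Let $\psi,\psi'\in\mathbb R^n$ be the postactivations on the two inputs. Under the prior, all their entries are independent. Put $a=K_{11}$. The likelihood factors as

$$
\mathcal L=(a+\tau)^{-m/2}f_s(D),\qquad D=K_{22}+\tau-\frac{K_{12}^2}{a+\tau}\ge\tau,\qquad f_s(D)=D^{-m/2}e^{-s/(2D)}.
$$

All derivatives of $f_s$ are bounded on $[\tau,\infty)$. Hence

$$
f_s(D)=f_s(K_{22}+\tau)-\big[f_s'(1+\tau)+f_s''(1+\tau)(K_{22}-1)\big]\frac{K_{12}^2}{a+\tau}+\mathcal O\big((K_{22}-1)^2K_{12}^2+K_{12}^4\big).
$$

The remainder is $\mathcal O(n^{-2})$ in $L^2$. Since the entries of $\psi'$ are centered,

$$
\mathbb E[K_{12}^2\mid\psi]=\frac an,\qquad\mathbb E[(K_{22}-1)K_{12}^2\mid\psi]=\frac{a\operatorname{var}[\phi(g)^2]}{n^2}.
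$$

Also, $K_{22}$ is independent of $\psi$, and $\mathbb Ef_s(K_{22}+\tau)=f_s(1+\tau)+\mathcal O(n^{-1})$.

Let $\pi$ be the prior on $\psi$ reweighted by $(a+\tau)^{-m/2}$. This law does not depend on $s$. The identities above show that the posterior of $\psi$ is $\pi$ reweighted by

$$
1-\frac{(\log f_s)'(1+\tau)}{n}\,\frac a{a+\tau}+\mathcal R,\qquad\|\mathcal R\|_2=\mathcal O(n^{-2}).
$$

The density of $\pi$ relative to the prior is bounded, and equals $1+\mathcal O(n^{-1/2})$ in every $L^q$ with $q<\infty$. Thus $\operatorname{cov}_\pi(a,\mathcal R)=\mathcal O(n^{-5/2})$, and

$$
\operatorname{cov}_\pi\Big(a,\frac a{a+\tau}\Big)=\frac{\tau\operatorname{var}[\phi(g)^2]}{n(1+\tau)^2}+\mathcal O(n^{-3/2}).
$$

Finally, $(\log f_s)'(1+\tau)-(\log f_0)'(1+\tau)=s/(2(1+\tau)^2)$. Subtracting the posterior means of $a$ at $s$ and at $0$ gives (4). ∎

## D Deep linear networks at finite width

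### D.1 The kernel recursion

The first-layer activations can be written as $\Xi G^{1/2}$, with $\Xi$ a standard Gaussian $n_1\times p$ matrix. Put $A_0=I_p$, $A_1=\Xi$, and $A_\ell=W^{(\ell)}A_{\ell-1}$ for $\ell\ge2$. Then

$$
K^{(\ell)}=\frac{G^{1/2}A_\ell^\top A_\ell G^{1/2}}{n_1\cdots n_\ell}.
$$

The interpolation constraint is $B_1\Xi=T$, where $T=\sqrt{n_1\cdots n_L}\,Y^\top G^{-1/2}$. Note that $TT^\top=\operatorname{diag}(s_i)$.

Given $B_1$, the columns of $B_1\Xi$ are independent $\mathcal N(0,P_1^{-1})$ vectors. The posterior of $W^{(2)},\dots,W^{(d)}$ is therefore the prior reweighted by

$$
\det(P_1)^{p/2}\exp\Big(-\tfrac12\sum_is_i[P_1]_{ii}\Big). \tag{9}
$$

Given these weights, $\Xi$ is Gaussian conditioned on $B_1\Xi=T$.

Condition on the weights above layer $\ell$, and let $\Pi$ project onto the row space of $B_\ell$, which has dimension $m$. The constraint gives $\Pi A_\ell=B_\ell^\top P_\ell T$.

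The component $(I-\Pi)W^{(\ell)}$, or $(I-\Pi)\Xi$ when $\ell=1$, does not enter the constraint. It therefore remains Gaussian and independent of $A_{\ell-1}$. Hence

$$
\langle A_\ell^\top A_\ell\rangle=\langle T^\top P_\ell T\rangle+(n_\ell-m)\langle A_{\ell-1}^\top A_{\ell-1}\rangle .
$$

The weight (9) is invariant under changing the sign of any output. The off-diagonal entries of $P_\ell$ thus contribute nothing, which proves (5). The gains of nonzero tasks are finite by (10) below.

### D.2 Integrating out the other tasks

Under the prior, $P_L^{-1}$ is Wishart with $n_L$ degrees of freedom. Given the higher layers, $P_\ell^{-1}$ is Wishart with $n_\ell$ degrees of freedom and scale $P_{\ell+1}^{-1}$. By A.4, we may represent these matrices jointly, as in [9], by

$$
P_\ell=U_\ell^\top U_\ell,\qquad U_\ell=R_\ell^{-1}\cdots R_L^{-1},
$$

where the $R_k$ are independent upper triangular Bartlett factors. The determinant in (9) lowers the degrees of freedom of every diagonal entry by $p$. After absorbing it, write

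$$
R_k=\begin{pmatrix}\sqrt{g_k}&\xi_k^\top\\0&R_k'\end{pmatrix},\qquad g_k\sim\chi^2_{\nu_k},\quad\xi_k\sim\mathcal N(0,I_{m-1}).
$$

Put $c_k=(g_1\cdots g_k)^{-1}$ and $U_k'=R_k'^{-1}\cdots R_L'^{-1}$. Block multiplication gives $[P_\ell]_{11}=(g_\ell\cdots g_L)^{-1}$. It also shows that the lower right block of $P_1$ is

$$
U_1'^\top U_1'+bb^\top,\qquad b=-\sum_k\sqrt{c_k}\,U_k'^\top\xi_k .
$$

Let $S=\operatorname{diag}(s_2,\dots,s_m)$ and $M_k=S^{1/2}U_k'^\top U_k'S^{1/2}$. Given the $g_k$ and $R'_k$, the vector $S^{1/2}b$ is centered Gaussian with covariance $\sum_kc_kM_k$. Integrating out the $\xi_k$ shows that the posterior of $g$ is the product of the $\chi^2_{\nu_k}$ laws reweighted by

$$
e^{-s_1/(2g_1\cdots g_L)}\,H(g),\qquad H(g)=\mathbb E'\det\Big(I+\sum_kc_kM_k\Big)^{-1/2}. \tag{10}
$$

Here $\mathbb E'$ averages over the $R_k'$ with normalized weight proportional to $e^{-\operatorname{tr}M_1/2}$. This average does not depend on $g$.

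We have $H\le1$, and $e^{-s_1/(2x)}\le C_Nx^N$ for every $N$ when $s_1>0$. Hence all positive and negative moments of the $g_k$ are finite. If $r=0$, then $H=1$, which proves the first assertion of Theorem 3.

If $r\ge1$, the matrices $M_k$ have a common range of dimension $r$. Therefore

$$
\frac{\partial}{\partial\log g_j}\log\det\Big(I+\sum_kc_kM_k\Big)^{-1/2}=\frac12\operatorname{tr}\Big[\Big(I+\sum_kc_kM_k\Big)^{-1}\sum_{k\ge j}c_kM_k\Big]\in\Big(0,\frac r2\Big).
$$

It follows that, for every $j$,

$$
H\text{ is strictly increasing in }g_j,\qquad g_j^{-r/2}H\text{ is strictly decreasing in }g_j. \tag{11}
$$

### D.3 Proof of (7)

Put $g_-=\prod_{k<\ell}g_k$ and $g_+=\prod_{k\ge\ell}g_k$. Let $\mu$ be the product of $\chi^2$ laws with degrees of freedom $\nu+r\mathbf 1_{<\ell}$, reweighted by $e^{-s_1/(2g_-g_+)}$. Then $\mathbb E_\mu[1/g_+]$ is the claimed upper bound.

The posterior is $\mu$ reweighted by $w=g_-^{-r/2}H$. By (11), $w$ is strictly increasing in each $g_k$ with $k\ge\ell$, and decreasing in each $g_k$ with $k<\ell$.

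Given $(g_-,g_+)$, the exponential weight is constant. The two blocks of variables are then independent, with the conditional laws appearing in A.2. Applying A.2 to the logarithms in each block shows that $\mathbb E_\mu[w\mid g_-,g_+]$ is strictly increasing in $g_+$ and nonincreasing in $g_-$.

The mixed derivative of $-s_1/(2g_-g_+)$ is negative. Under $\mu$, the conditional law of $g_-$ therefore decreases in likelihood ratio order as $g_+$ increases. Together, these facts show that $\mathbb E_\mu[w\mid g_+]$ is strictly increasing in $g_+$. When $\ell=1$, we have $g_-=1$ and only the first fact is needed.

A strictly increasing function and a strictly decreasing function of the same nondegenerate variable are negatively correlated. Hence

$$
a_1^{(\ell)}=\frac{\mathbb E_\mu[w/g_+]}{\mathbb E_\mu w}<\mathbb E_\mu[1/g_+].
$$

For the lower bound, use degrees of freedom $\nu+r\mathbf 1_{\ge\ell}$ and $w=g_+^{-r/2}H$. By (11), both monotonicities of $w$ are reversed, and so is the conclusion. ∎

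### D.4 Proof of (8)

In the variables $z_k=\log g_k$, define

$$
\Lambda(\eta)=\log\int_{\mathbb R^L}\exp\Big(\tfrac12\sum_k(\eta_kz_k-e^{z_k})-\tfrac12s_1e^{-\sum_kz_k}\Big)dz .
$$

Then $\log\mathcal A_\ell(\eta;s_1)=\Lambda(\eta-2\mathbf 1_{\ge\ell})-\Lambda(\eta)$. Also, $\nabla^2\Lambda=\frac14\operatorname{cov}(z)$ under the normalized integrand.

The Hessian of the potential is at least $\operatorname{diag}(g_k/2)$. The marginal of $g_k$ is $\chi^2_{\eta_k}$ reweighted by an increasing function, so $\mathbb E[1/g_k]\le1/(\eta_k-2)$. By A.3,

$$
0\preceq\nabla^2\Lambda(\eta)\preceq\tfrac12\operatorname{diag}\Big(\frac1{\nu_k-4}\Big)\qquad\text{whenever }\eta_k\ge\nu_k-2\text{ for all }k.
$$

Let $b$ have entries in $[0,r]$. The difference $\log\mathcal A_\ell(\nu+b;s_1)-\log\mathcal A_\ell(\nu;s_1)$ is an average of $-2\,\mathbf 1_{\ge\ell}^\top\nabla^2\Lambda(\eta)\,b$ over such points $\eta$. By Cauchy–Schwarz, its absolute value is at most $r\sum_k(\nu_k-4)^{-1}$. Applying this to both ends of (7) proves (8). ∎

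## E Proof of Proposition 4

When $m=2$, the quantities in (10) are scalars:

$$
M_k=\frac{s_2}{g_k'\cdots g_L'},\qquad H=\mathbb E'\Big(1+\sum_kc_kM_k\Big)^{-1/2}.
$$

Before the reweighting in $\mathbb E'$, the $g_k'\sim\chi^2_{\nu_k+1}$ are independent. Let $\mu_0$ denote the posterior of $g$ at $s_2=0$.

**Part 1.** Here $s_i=n^L\omega_i$. In every fixed $L^q$, the variables $n/g_k$ and $n/g_k'$ equal $1+\mathcal O(n^{-1/2})$. The same holds for the densities of $\mu_0$ and $\mathbb E'$ relative to the independent $\chi^2$ laws. Expanding the square root gives

$$
H=1-\frac{\omega_2}{2n}\sum_k\big(1+\mathcal O(n^{-1/2})\big)\,n^kc_k+\mathcal R,\qquad\|\mathcal R\|_2=\mathcal O(n^{-2}),
$$

where the coefficients in parentheses are deterministic. Counting the factors shared by $c_k$ and $g_+$ gives

$$
\operatorname{cov}_{\mu_0}\Big(\frac{n^{d-\ell}}{g_+},\,n^kc_k\Big)=\frac{2\max(k-\ell+1,0)}n+\mathcal O(n^{-3/2}).
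$$

The relative change in the gain is $\operatorname{cov}_{\mu_0}(1/g_+,H)/(\mathbb E_{\mu_0}[1/g_+]\,\mathbb E_{\mu_0}H)$. Summing over $k$ proves the claim.

**A Laplace estimate.** Consider independent $\chi^2$ variables $g_1,\dots,g_L$ with fixed degrees of freedom $\eta_k$, reweighted by $e^{-\gamma^d/(2g_1\cdots g_L)}$. Writing $g_k=\gamma e^{w_k}$, the density of $w$ is proportional to

$$
\exp\Big(\tfrac12\,\eta\cdot w-\frac\gamma2\Big[\sum_ke^{w_k}+e^{-\sum_kw_k}\Big]\Big).
$$

The bracket is strictly convex and grows exponentially in every direction. Its minimum is at $w=0$, where its Hessian is $I+\mathbf 1\mathbf 1^\top$. As $\gamma\to\infty$, Laplace's method gives $g_k/\gamma\to1$ in every $L^q$. For fixed vectors $a,b$, it also gives

$$
\operatorname{cov}(e^{a\cdot w},e^{b\cdot w})=\frac2\gamma\,a^\top\Big(I-\frac{\mathbf 1\mathbf 1^\top}d\Big)b+o(\gamma^{-1}). \tag{12}
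$$

**Part 2.** Apply this estimate to $\mathbb E'$ with $\gamma=s_2^{1/d}$. Then $M_k/\gamma^k\to1$ in probability, so the term $k=L$ dominates the sum in $H$. Moreover,

$$
\gamma^{L/2}\Big(1+\sum_kc_kM_k\Big)^{-1/2}\le c_L^{-1/2}\,(g_L'/\gamma)^{1/2},
$$

and the right side is uniformly integrable under $\mathbb E'$. Thus $\gamma^{L/2}H(g)\to(g_1\cdots g_L)^{1/2}$, and this convergence is dominated by a constant multiple of the limit. Reweighting by the limit raises every $\nu_k$ by one. Dominated convergence gives $a_1^{(1)}\to\mathcal A_1(\nu+\mathbf 1;s_1)$.

**Part 3.** Since $\nu_k\ge2$, the constants $b_k=\prod_{j\ge k}\mathbb E[1/g_j']=\prod_{j\ge k}(\nu_j-1)^{-1}$ are finite and positive. Differentiating (10) from the right at $s_2=0$ gives

$$
\partial_{s_2}a_1^{(j)}=-\frac12\sum_kb_k\operatorname{cov}_{\mu_0}\big((g_j\cdots g_L)^{-1},c_k\big).
$$

Now let $\gamma=s_1^{1/d}\to\infty$. By (12), the $k$-th covariance is $\mathcal O(\gamma^{j-d-k-1})$. The term $k=1$ dominates, and

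$$
\partial_{s_2}a_1^{(j)}=b_1\Big(\frac{d-j}d-\mathbf 1_{\{j=1\}}+o(1)\Big)\gamma^{j-d-2}.
$$

By (5), $v_1^\top\langle K^{(\ell)}\rangle v_1$ is a term independent of $s_2$, plus $\omega_1^2$ times a linear combination of $a_1^{(1)},\dots,a_1^{(\ell)}$. The coefficients of this combination are positive and depend only on the widths. For large $\gamma$, the derivative is therefore dominated by the term $j=\ell$, which is positive when $2\le\ell\le L$. ∎
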